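# Chattering of Optimal Controls for the Burgers Equation with Small Viscosity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We count the discontinuities of the optimal controls in the inverse design problem for the one-dimensional viscous Burgers equation, when the initial data have bounded amplitude and prescribed compact support. For every fixed nonzero target and small viscosity $\nu$, these controls are bang-bang with $O(1/\nu)$ switches. We show that the order $1/\nu$ is attained for some targets, and that $\nu^{-1+o(1)}$ switches occur for certain smooth targets that the inviscid equation reaches exactly and without shocks. We also prove a lower bound of order $\nu^{-2/3}$ for attainable targets that are constant on an interval, provided the constant is strictly admissible and its characteristics start in the control region.

Given $T>0$, consider

$$\partial_tu-\nu u_{xx}+\partial_x(u^2/2)=0\quad\text{in }\mathbb R\times(0,T),\qquad u(\cdot,0)=u^0. \tag{1.1}$$

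Fix $K=[a,b]$ with $a<b$, a constant $C>0$ and a target $u^d\in L^2(\mathbb R)$. The problem is to minimize

$$J_\nu(u^0)=\int_{\mathbb R}|u(x,T)-u^d(x)|^2dx\quad\text{over}\quad\mathcal U_{ad}=\{u^0:\ \operatorname{supp}u^0\subset K,\ \|u^0\|_\infty\le C\}.$$

We write $J$ for the corresponding functional for entropy solutions with $\nu=0$, and call $u^d$ *attainable* if $\min J=0$.

Castro, Palacios and Zuazua [CaPa10] proved that minimizers exist, and that their weak accumulation points as $\nu\to0$ minimize $J$. They then adapted to small viscosity the alternating descent method of [CaPa08], which is designed to keep the number of discontinuities of the control fixed. This raises the question of whether their convergence theorem can be improved, so that the viscous minimizers inherit some of the simplicity of the inviscid ones. We show that it cannot, and we determine the worst possible loss.

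A control is *bang-bang* if its restriction to $K$ is a step function with values $\pm C$. Its jumps in $(a,b)$ are its *switches*, and $N$ denotes their number. The following statements hold for small $\nu$, with constants $M,m>0$ depending on $K,C,T,u^d$.

1. If $u^d\ne0$, every stationary point of $J_\nu$ is bang-bang and $N\le M/\nu$.
2. If $u^d\neq0$ vanishes near $K_T=K+[-CT,CT]$, the only minimizer of $J$ is $0$, but every minimizer of $J_\nu$ has $N\ge m/\nu$.
3. There are attainable targets in $C_c^\infty$ for which $J$ has a unique minimizer, which is smooth, while every minimizer of $J_\nu$ has $N=\nu^{-1+o(1)}$.
4. If $u^d\ne0$ equals a constant $c\in(-C,C)$ on an interval $I$ with $I-cT\subset K$, and $\min J$ is small compared with $|I|^3/T^2$, every minimizer of $J_\nu$ has $N\ge m\nu^{-2/3}$.

The inviscid data leading to a given profile are described in [CoPe20] and [LiZu22]. Switching points of parabolic controls have been studied at fixed diffusion, for instance in [TrWa17] and in [Ch25], where a boundary control with infinitely many switches is constructed. We know of no earlier estimate of $N$ in terms of $\nu$ for the present problem.

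The closest quantitative results concern the number of atoms of optimal Gaussian mixtures on an interval of length $A$, which corresponds here to $\nu^{-1/2}$. Upper bounds $O(A^2)$ were obtained in [DyYa20] and [PoWu20] by counting zeros of entire functions. For the amplitude-constrained Gaussian channel, the order $A^{4/3}$ was predicted in [AbMa19], a superlinear lower bound was proved in [WaBa25], and the lower bound $A^{4/3}$ in [FiBa26]; see also [Su26a] and [Su26b].

We take two ideas from these works: counting complex zeros, and deducing that there are many atoms from the flatness of the output. The exponent in statement 4 is the counterpart of $4/3$. Their results do not apply here, since we deal with a nonlinear state equation, a two-sided constraint, and a target that is arbitrary outside $I$. Moreover, the residual $u(\cdot,T)-u^d$ may be extremely small, and this is the main obstacle to counting zeros in statement 1.

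Section 2 gives the optimality system. In Section 3 we prove the upper bound. In Section 4 we construct the examples in statements 2 and 3. Section 5 treats targets with a constant part.

## 2 The Optimality System

Throughout, $0<\nu\le1$. The letters $M,m$ denote positive constants independent of $\nu$ and of the control, and $B$ denotes absolute constants unless stated otherwise. They may change from line to line. From now on $u$ stands for the *state* $u(\cdot,T)$, and $r=u-u^d$.

### 2.1 The Hopf–Cole Formula

Let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$ and $\tau=\nu T$. For a bounded datum $u^0$, set

$$\mu(y)=\exp\Big(-\frac1{2\nu}\int_0^yu^0\Big),\qquad w=G_\tau*\mu,\qquad P_x(dy)=\frac{G_\tau(x-y)\mu(y)}{w(x)}\,dy .$$

The function $w$ is entire, $P_x$ is a probability measure, and (see [Ho50])

$$u(x)=-2\nu\frac{w'(x)}{w(x)}=\int u^0\,dP_x=\frac1T\Big(x-\int y\,dP_x\Big). \tag{2.1}$$

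The derivative of $\int\phi\,dP_x$ in $x$ is the covariance of $\phi$ and $y$, divided by $2\tau$. Hence $P_x((y,\infty))$ is nondecreasing in $x$, and Oleinik's inequality holds:

$$u'\le1/T. \tag{2.2}$$

Comparing Gaussians, we obtain for $d,h\ge0$

$$P_x\big(\pm(y-x)>d\big)\le e^{(h^2-2hd)/4\tau}\,\frac{w(x\pm h)}{w(x)},\qquad |w(x+i\eta)|\le e^{\eta^2/4\tau}w(x). \tag{2.3}$$

If $u^0\in\mathcal U_{ad}$, then $|u|\le C$. For $d\ge CT$, the choice $h=d-CT$ bounds the probability in (2.3) by $e^{-(d-CT)^2/4\tau}$. Thus

$$e^{-M/\nu}\le\mu,w\le e^{M/\nu},\qquad |u'|\le M/\nu,\qquad |u(x)|\le Ce^{-\operatorname{dist}(x,K_T)^2/4\tau}. \tag{2.4}$$

### 2.2 The Adjoint State

By (2.1), a variation $\delta u^0$ supported in $K$ produces $\delta u(x)=\int_K\delta u^0(y)\,\partial_xP_x((y,\infty))\,dy$. Therefore

$$\delta J_\nu=2\int_Kp\,\delta u^0,\qquad p(y)=\int_{\mathbb R} r(x)\,\partial_xP_x((y,\infty))\,dx .$$

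The function $p$ is the adjoint state at time zero. Differentiating it gives

$$p'=\mu q,\qquad q(y)=-\int_{\mathbb R} r(x)\,\partial_x\frac{G_\tau(x-y)}{w(x)}\,dx. \tag{2.5}$$

In other words, $q=G_\tau*f$ with $f=r'/w$. By (2.4), $\|f\|_{H^{-1}}\le e^{M/\nu}$. So $q$ is entire and

$$|q(x+i\eta)|\le(1+|\eta|)\,e^{M/\nu+\eta^2/4\tau}. \tag{2.6}$$

We call $u^0\in\mathcal U_{ad}$ *stationary* if $\int_Kp\,(v-u^0)\ge0$ for all $v\in\mathcal U_{ad}$. This holds at every local minimizer, and means that

$$u^0=-C\operatorname{sign}p\quad\text{a.e. in }K\cap\{p\ne0\}. \tag{2.7}$$

If $q$ has $n<\infty$ zeros in $K$, then $p$ has at most $n+1$. A stationary point is then bang-bang with $N\le n+1$, and $p$ vanishes at its switches.

### 2.3 Changes of Variables

Put $L=\nu^{-1/2}$. Measuring lengths in units of $\sqrt{\nu T}$ and velocities in units of $\sqrt{\nu/T}$ reduces (1.1) to the case $\nu=T=1$. We call these the *scaled variables*, and write $G=G_1$.

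In scaled variables, the *Galilean change* $u^0\mapsto u^0-\gamma$ replaces $\mu(y)$, $u(x)$ and $P_x$ by $\mu(y)e^{\gamma y/2}$, $u(x+\gamma)-\gamma$ and $P_{x+\gamma}$. We transform the target in the same way as the state. Then $r$ is translated, $p$ is unchanged, and (2.5) remains valid.

## 3 An Upper Bound on the Number of Switches

In this section and the next we use the two-constants theorem [Ra95] in the following form. If a holomorphic function is bounded by $1$ in a disc and by $\delta\le1$ on a segment in that disc, then it is bounded by $\delta^\vartheta$ on any smaller concentric disc. The exponent $\vartheta>0$ depends only on the shape of the configuration.

**Theorem 1.** *Let $u^d\in L^2(\mathbb R)$, $u^d\ne0$. There are $M,\nu_0>0$ such that, for $\nu\le\nu_0$, every stationary point of $J_\nu$ in $\mathcal U_{ad}$ is bang-bang with at most $M/\nu$ switches.*

*Proof.* It suffices to show that the number $n$ of zeros of $q$ in $K$ is at most $M/\nu$. Suppose instead that $\nu n\to\infty$ along a sequence of viscosities $\nu\to0$ and of admissible controls, the value $n=\infty$ being allowed. We shall deduce that $u^d=0$.

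Call a sequence of functions *negligible* on a set if it is uniformly $O(e^{-A/\nu})$ there for every $A$.

*a) Gaussian averages of $f$ are negligible.* Let $K\subset[-R,R]$. If $n=\infty$, then $q\equiv0$. Otherwise, dividing $q$ by the polynomial with these $n$ zeros gives

$$\max_{|z|\le R}|q|\le2^{-n}\max_{|z|=5R}|q|.$$

By (2.6), $q$ is negligible on every disc. For fixed $\sigma\in(0,1)$ we have

$$(G_{\sigma\tau}*f)(z)=\int_{\mathbb R} q(z+i\eta)\,G_{(1-\sigma)\tau}(\eta)\,d\eta .$$

Let $z$ range over a fixed disc. By (2.6), the part $|\eta|>R'$ of the integral is $O(e^{-A/\nu})$ when $R'$ is large in terms of $A$. The remaining part is negligible. Hence $G_{\sigma\tau}*f$ is negligible on every disc.

*b) The target has compact support.* The identity

$$G_\tau(x-y)G_\tau(x-x_0)=G_{2\tau}(y-x_0)\,G_{\tau/2}\Big(x-\frac{x_0+y}2\Big)$$

and $r'=wf$ yield

$$(G_\tau*r')(x_0)=\int\mu(y)\,G_{2\tau}(y-x_0)\,(G_{\tau/2}*f)\Big(\frac{x_0+y}2\Big)dy .$$

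Both $\mu$ and $G_{\tau/2}*f$ are bounded on $\mathbb R$ by $e^{M/\nu}$. Splitting the integral as before, we see that $G_\tau*r'$ is negligible on bounded intervals.

The sequence $r$ is bounded in $L^2$. Its weak limits therefore have zero derivative, and so vanish. Thus $u\rightharpoonup u^d$, and (2.4) gives $\operatorname{supp}u^d\subset K_T$.

*c) $f$ is negligible far to the right.* Since $\mu$ is constant on $(b,\infty)$, for $x\ge b+3$ and $|z-x|\le3$ we have

$$|w(z)-\mu(b)|\le e^{M/\nu}e^{(9-(x-3-b)^2)/4\tau}.$$

By b) and Cauchy's estimates, there is $x_*$ independent of $\nu$ with the following property. For $x\ge x_*$, the distribution $f$ coincides on $[x-2,x+2]$ with $-2\nu(w'/w)'/w$, and this function is holomorphic and bounded by $1$ in $|z-x|\le2$.

Fix a large $A$, put $\Omega=A/\nu$, and let

$$k(y)=e^{-\Omega y^2}\frac{\sin\Omega y}{\pi y}=\frac1{2\pi}\int_{-\Omega}^\Omega e^{-\Omega y^2+i\xi y}\,d\xi .$$

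Completing the square expresses $\langle f,k(\cdot-x)\rangle$ as the integral of $G_{1/(4\Omega)}*f$ over $[x-i/2,x+i/2]$ against a measure of mass at most $1$. By a), with $\sigma=1/(4AT)$, it is negligible for bounded $x$.

We now compute the same quantity directly. With a smooth cutoff between $|y|=1$ and $|y|=2$, the two bounds on $f$ show that $|y|\ge1$ contributes $O(\Omega e^{M/\nu-\Omega})$. On $[-1,1]$, write the sine in terms of $e^{\pm i\Omega y}$ and move the two principal-value integrals to the polygonal paths through $\pm i/2$. The half residues add up to $f(x)$, and $|e^{-\Omega y^2\pm i\Omega y}|\le e^{-\Omega/5}$ on the respective paths. Consequently

$$\langle f,k(\cdot-x)\rangle=f(x)+O\big(e^{(M-A/5)/\nu}\big),$$

with $M$ independent of $A$. So $f$, and hence $u'=wf$, is negligible on bounded subsets of $[x_*,\infty)$.

*d) Conclusion.* By (2.4), $u=O(e^{-A/\nu})$ at a sufficiently distant fixed point. Integrating $u'$ from there, we find that $u$ and $w'=-uw/2\nu$ are negligible on $[x_*,x_*+1]$. By (2.3), (2.4) and the two-constants theorem, $w'$ is negligible on every disc. Hence $u\to0$ locally uniformly, and b) gives $u^d=0$. ∎

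*Remark 1.* The hypothesis $u^d\ne0$ is needed, since $u^0=0$ is a minimizer for the zero target.

## 4 Optimality of the Upper Bound

### 4.1 Imitating a Regular Datum Requires Many Switches

We use Esseen's smoothing inequality [Es45]. If two probability measures have characteristic functions $\varphi,\varphi_*$, and the second has a density bounded by $D$, then for every $\Xi>0$ their distribution functions differ by at most

$$B\int_{-\Xi}^{\Xi}\frac{|\varphi-\varphi_*|}{|\xi|}\,d\xi+\frac{BD}{\Xi}.$$

**Lemma 1.** *For each $\Lambda\ge1$ there are $B_\Lambda,\Omega_\Lambda$ with the following property. In scaled variables, let $u^0,u_*^0$ be bounded data with states $u,u_*$, where $u_*^0$ is Lipschitz and $\Lambda^{-1}\le1+(u^0_*)'\le\Lambda$. Let $y_0\in\mathbb R$, $x_0=y_0+u_*^0(y_0)$ and $\Omega\ge\Omega_\Lambda$, and assume that*

$$|u-u_*|\le e^{-\Omega^2}\quad\text{on }[x_0-\Omega,x_0+\Omega].$$

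*If $|\gamma-u_*^0(y_0)|\ge\Omega$, then $u^0$ cannot equal $\gamma$ throughout $|y-y_0|<B_\Lambda/\Omega$.*

*Proof.* In this proof constants may depend on $\Lambda$. After a Galilean change and a translation, $x_0=y_0=u^0_*(0)=0$.

Let $P_0,P_0^*$ be the measures associated with the two data. The density of $P_0^*$ is $e^{-\Phi}$, where $\Phi'(0)=0$ and $1/(2\Lambda)\le\Phi''\le\Lambda/2$. It is therefore at most $Be^{-y^2/4\Lambda}$ on $\mathbb R$, and at least $1/B$ on $[-1,1]$.

Consider

$$E(z)=\int e^{zy/2}\,dP_0=e^{z^2/4}\,\frac{w(z)}{w(0)},$$

and define $E_*$ likewise. For real $|x|\le\Omega$ we have $E_*(x)\le Be^{\Lambda x^2/4}$ and, by (2.1), $|\log(E/E_*)|\le\Omega e^{-\Omega^2}$. Also $|E(z)|\le E(\operatorname{Re}z)$, and similarly for $E_*$. The two-constants theorem in a disc of radius $R\le\Omega$ gives

$$|E-E_*|\le B\Omega\,e^{\Lambda R^2/4-\vartheta\Omega^2}\quad\text{for }|z|\le R/2,$$

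with $\vartheta$ absolute. If $R$ is a small fixed multiple of $\Omega$ and $\Omega$ is large, this is at most $e^{-\vartheta\Omega^2/2}$.

Since $E-E_*$ vanishes at $0$, Schwarz's lemma and Esseen's inequality with $\Xi=R/4$ show that $P_0$ and $P_0^*$ differ by at most $B/\Omega$ on every interval.

Let $\ell=B_\Lambda/\Omega\le1$. If $B_\Lambda$ is large, the $P_0$-masses of $(\ell/2,\ell)$ and $(-\ell,-\ell/2)$ are then comparable, with a constant independent of $B_\Lambda$. But if $u^0=\gamma$ on $(-\ell,\ell)$, the density of $P_0$ there is proportional to $e^{-y^2/4-\gamma y/2}$. One of the two masses then exceeds the other by a factor of at least $e^{|\gamma|\ell/2}\ge e^{B_\Lambda/2}$. This is a contradiction for large $B_\Lambda$. ∎

In the original variables we obtain the following consequence.

**Proposition 1.** *Fix $0<\kappa\le1$, $C_1<C$, $\Lambda\ge1$ and $m>0$. Let $u^0$ be bang-bang, and let $u_*^0\in\mathcal U_{ad}$ be Lipschitz with $|u_*^0|\le C_1$ and $\Lambda^{-1}\le1+T(u_*^0)'\le\Lambda$. If $\nu$ is small and*

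$$\|u-u_*\|_2\le\exp(-m\nu^{-\kappa}),$$

*then every subinterval of $K$ of length $M\nu^{(1+\kappa)/2}$ contains a switch of $u^0$.*

*Proof.* By (2.4) and the inequality $\|g\|_\infty^3\le3\|g\|_2^2\|g'\|_\infty$, a bound of the same form holds for $u-u_*$ in the supremum norm, also after scaling. In scaled variables, both values of $u^0$ on $K$ differ from those of $u_*^0$ by at least $(C-C_1)\sqrt T\,L$. Apply Lemma 1, taking for $\Omega$ a small multiple of $\nu^{-\kappa/2}$. ∎

### 4.2 Targets Outside the Domain of Influence

We recall that a continuous inviscid state $v$ comes from only one bounded datum [CoPe20]. Indeed, the Lax–Hopf formula determines the primitive of the datum at the points $x-Tv(x)$, and these cover $\mathbb R$.

**Theorem 2.** *Let $u^d\in L^2(\mathbb R)$, $u^d\neq0$, vanish in a neighborhood of $K_T$. Then $0$ is the only minimizer of $J$. For small $\nu$, every minimizer of $J_\nu$ is bang-bang and switches in every subinterval of $K$ of length $M\nu$. In particular,*

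$$m/\nu\le N\le M/\nu .$$

*Proof.* Inviscid states are supported in $K_T$, so $J=\|u\|_2^2+\|u^d\|_2^2$. This proves the first assertion.

For a viscous minimizer, the inequality $J_\nu(u^0)\le J_\nu(0)$ and (2.4) give

$$\|u\|_2^2\le2\int u\,u^d\le Me^{-m/\nu}.$$

The minimizer is bang-bang by Theorem 1. Apply Proposition 1 with $u^0_*=0$ and $\kappa=1$. ∎

*Remark 2.* The target in Theorem 2 can be smooth and arbitrarily small. It interacts with the state only through the exponentially small tails created by viscosity, yet it forces oscillations of full amplitude throughout $K$.

### 4.3 Smooth Attainable Targets

**Theorem 3.** *Let $s>1$, and let $\bar u^0\ne0$ be a smooth function supported in $K$ such that*

$$\|\bar u^0\|_\infty<C,\qquad1+T(\bar u^0)'>0,\qquad\|\partial^k\bar u^0\|_\infty\le M^{k+1}k!^s\quad(k\ge0).$$

*Let $u^d$ be its inviscid state. Then $\bar u^0$ is the only minimizer of $J$. For small $\nu$, every minimizer of $J_\nu$ is bang-bang and switches in every subinterval of $K$ of length $M\nu^{s/(2s-1)}$.*

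*In particular, there are attainable targets in $C^\infty_c(\mathbb R)$ for which all minimizers of $J_\nu$ satisfy $N=\nu^{-1+o(1)}$.*

*Proof.* The inviscid solution $\bar u$ is smooth up to time $T$, which gives uniqueness. Put $\kappa=1/(2s-1)$. We construct a comparison datum by a backward WKB expansion, truncated near its smallest term.

Let $\bar U_x=\bar u$ and $\bar U_t+\bar u^2/2=0$. Use the coordinates $x=y+t\bar u^0(y)$, with Jacobian $j=1+t(\bar u^0)'$. For $W=e^{-\bar U/2\nu}j^{-1/2}Z(y,t)$, a direct computation gives

$$\frac{W_t-\nu W_{xx}}W=\frac{\partial_tZ-\nu D_tZ}Z,\qquad D_t=j^{-1/2}\,\partial_y\,j^{-1}\,\partial_y\,j^{-1/2}. \tag{4.1}$$

Define $Z_0=j(\cdot,T)^{1/2}$ and $Z_{k+1}(t)=-\int_t^TD_{t'}Z_k(t')\,dt'$. Outside $K$ we have $Z_0=1$ and $Z_k=0$ for $k\ge1$. We claim that

$$\|Z_k(t)\|_{C^3}\le M_1^{k+1}k^{(2s-1)k}\qquad(k\ge1,\ 0\le t\le T). \tag{4.2}$$

Each derivative of $Z_k$ of order at most $3$ is an integral, over a simplex of volume at most $T^k/k!$, of expressions $a_0\partial a_1\cdots\partial a_l$ with $l\le2k+3$. Here each derivative acts on everything to its right, and $|\partial^na_i|\le M^{n+1}n!^s$ uniformly.

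In each term of the Leibniz expansion the orders $n_i$ add up to $l$, so $\prod n_i!^s\le l!^{s-1}\prod n_i!$. The sum of $\prod n_i!$ over all terms is the value at $0$ of the same expression with $a_i=1/(1-y)$, namely $(2l-1)!!\le2^ll!$. The expression is thus bounded by $M^{2l+1}2^ll!^s$, and (4.2) follows.

Take $n=\lfloor(eM_1\nu)^{-\kappa}\rfloor$ and $Z=\sum_{k\le n}\nu^kZ_k$. The term of index $k\ge1$ has $C^3$ norm at most $M_1e^{-k}$. Hence $Z\to Z_0>0$ in $C^3$, uniformly in $t$, as $\nu\to0$.

By (4.1), $v=-2\nu W_x/W$ solves the viscous Burgers equation with the source

$$2\nu^{n+2}\,\partial_x\big(D_tZ_n/Z\big)=O(e^{-n}),$$

which is supported in a fixed compact set. Moreover $v(\cdot,T)=u^d$. The datum $u_*^0=v(\cdot,0)$ is supported in $K$ and tends to $\bar u^0$ in $C^1$, so it satisfies the conditions of Proposition 1.

The $L^1$ stability estimate for (1.1) gives $\|u_*-u^d\|_1\le Me^{-n}$. For any minimizer of $J_\nu$ we then have

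$$\|u-u_*\|_2\le2\|u_*-u^d\|_2\le Me^{-n/2}.$$

Theorem 1 and Proposition 1 apply, and $(1+\kappa)/2=s/(2s-1)$.

Finally, by the Denjoy–Carleman theorem [Ho83, Section 1.3], there is a nonzero function supported in $K$ whose derivatives are bounded by $M^{k+1}(k\log^2k)^k$ for $k\ge2$. A small multiple of it satisfies the hypotheses for every $s>1$. Together with Theorem 1, this proves the last assertion. ∎

*Remark 3.* In Theorems 2 and 3 the viscous minimizers converge weakly to the inviscid one, by [CaPa10, Theorem 2]. Their pointwise distance from it is bounded below a.e. on $K$, so no subsequence converges in measure. Their total variation is of order $\nu^{-1}$ in Theorem 2, and $\nu^{-1+o(1)}$ in the last assertion of Theorem 3. By Theorem 1, no fixed nonzero target produces growth faster than $\nu^{-1}$.

## 5 Targets with a Constant Part

In this section we show that a large number of switches is also forced by a local property of the target, with no regularity assumed elsewhere.

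**Theorem 4.** *There is an absolute constant $\eta_0>0$ with the following property. Let $u^d\in L^2(\mathbb R)$, $u^d\ne0$, equal a constant $c\in(-C,C)$ on an interval $I$ with $I-cT\subset K$. Assume that*

$$\min_{\mathcal U_{ad}}J<\eta_0|I|^3/T^2.$$

*Then, for small $\nu$, every minimizer of $J_\nu$ is bang-bang with at least $m\nu^{-2/3}$ switches.*

*Remark 4.* An example is the inviscid state produced by $c\,\mathbf 1_{[a',b']}$, where $0<c<C$, $[a',b']\subset K$ and $b'-a'>cT/2$. It consists of a rarefaction, a constant part and one shock. It is a compactly supported version of the limit profile in the experiments of [CaPa10].

Fix a minimizer $u^0$. By Theorem 1 it is bang-bang. We pass to the frame moving with velocity $c$, and then to scaled variables. The situation is as follows.

- The target vanishes on an interval $I_L$ of length $|I|L/\sqrt T$.
- On $I_L$ the value $0$ is admissible. There $u^0$ takes one positive and one negative value, both of modulus at least $mL$, and $pu^0\le0$ by (2.7).
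- Admissible data and their states are bounded by $ML$, and $\|r\|_2\le ML^{3/2}$.

Since $J_\nu\to J$ pointwise [CaPa10, (7.8)], the hypothesis gives, for large $L$,

$$\int_{I_L}u^2\le\eta_0|I_L|^3. \tag{5.1}$$

We first use global minimality to reach a regime in which the equation is almost linear. We then use (2.7) to show that the state is extremely flat.

### 5.1 An Interior Energy Estimate

**Lemma 2.** *There is an absolute constant $B_0\ge100$ such that the following holds for large $L$. Let $h\ge1$, $\ell\ge\max(B_0h,\sqrt L)$ and $[\alpha,\beta]\subset I_L$ with $\beta-\alpha\ge10\ell$. If $\int_\alpha^\beta u^2\le\ell h^2$, then*

$$\int_{\alpha+4\ell}^{\beta-4\ell}u^2\le B_0h^3.$$

*Proof.* The Hardy–Littlewood maximal inequality provides $x_1\in[\alpha+2\ell,\alpha+3\ell]$ and $x_2\in[\beta-3\ell,\beta-2\ell]$ such that, for $x\in[\alpha,\beta]$,

$$\Big|\int_{x_i}^xu^2\Big|\le4h^2|x-x_i|,\qquad\text{and hence}\qquad\Big|\log\frac{w(x)}{w(x_i)}\Big|\le h|x-x_i|. \tag{5.2}$$

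By (2.3), $P_{x_i}(|y-x_i|\le8h)\ge1/2$. The mean value theorem then gives $y_i$ with $|y_i-x_i|\le8h$ and $\frac12\le\mu(y_i)/w(x_i)\le2$. Thus

$$\big|\log\big(w(x)/\mu(y_i)\big)\big|\le h|x-y_i|+9h^2\quad\text{on }[\alpha,\beta]. \tag{5.3}$$

Replace $u^0$ by $0$ on $(y_1,y_2)$, and mark the resulting objects with a tilde. The new control is admissible. On the three components of $\mathbb R\setminus\{y_1,y_2\}$ we may take $\tilde\mu$ equal to $\mu/\mu(y_1)$, $1$ and $\mu/\mu(y_2)$, respectively.

Define $W$ on these components as $w/\mu(y_1)$, $1$ and $w/\mu(y_2)$. Then $v=-2W'/W$ equals $0$ between $y_1$ and $y_2$, and $u$ elsewhere. Let $Q=[y_1-\ell,y_2+\ell]$ and $d=\operatorname{dist}(x,\{y_1,y_2\})$.

Given $x$, let $S_i$ be the half-line with endpoint $y_i$ that does not contain $x$. Near $x$, the difference $\tilde w-W$ is the convolution of $G$ with a function bounded in modulus by

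$$F=\sum_{i=1,2}\big(1+\mu/\mu(y_i)\big)\mathbf 1_{S_i}.$$

By (2.3) and (5.3), $(G*F)(x)\le4e^{9h^2-d^2/4}$ and $W(x)\ge e^{-hd-9h^2}$ on $Q$. Since $|G'|\le G(\cdot-1)+G(\cdot+1)$, we obtain

$$|\tilde w-W|+|\tilde w'-W'|\le (G+|G'|)*F\le e^{-d^2/8}\,W\quad\text{on }Q\cap\{d\ge30h\}. \tag{5.4}$$

On this set, therefore, $|\tilde u-v|\le Be^{-d^2/8}(1+|v|)$.

By (5.2), each of the four intervals on which $30h\le d\le31h$ contains a point where $|v|\le Bh$, and so $|\tilde u|\le Bh$. Oleinik's inequality then gives $|\tilde u|\le Bh$ on $\{d\le30h\}$. Using (5.2) once more, we conclude that

$$\int_Q|\tilde u^2-v^2|\le Bh^3. \tag{5.5}$$

It remains to compare the costs outside $Q$. Let $\pi(x)=P_x((-\infty,y_1))$, and define $\tilde\pi$ likewise. Since $\pi w/\mu(y_1)=\tilde\pi\tilde w$, we have

$$u-\tilde u=2(\log\pi-\log\tilde\pi)'.$$

Both $\pi$ and $\tilde\pi$ are nonincreasing. By (5.4), both are at least $1-2e^{-\ell^2/8}$ at $y_1-\ell$. The same argument applies on the right, so $\int_{\mathbb R\setminus Q}|u-\tilde u|\le Be^{-L/8}$.

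The costs outside $Q$ therefore differ by at most $ML^2e^{-L/16}\le1$. Minimality gives $\int_Qu^2\le\int_Q\tilde u^2+1$, and (5.5) yields $\int_{y_1}^{y_2}u^2\le Bh^3+1$. The constants $B$ only used $\ell\ge100h$, so we can now choose $B_0$. ∎

### 5.2 Improvement of Flatness

**Lemma 3.** *There are absolute constants $A,\varepsilon_0>0$ such that the following holds for large $L$. Let $\varepsilon=e^{-\Omega^2}\le\varepsilon_0$ and $R=10A\Omega^3$. Suppose that the interval $|x-x_0|\le R+2\sqrt L$ lies in $I_L$, and that $|u|\le1$ and $|u'|\le\varepsilon$ on it. Then $|u'(x_0)|\le\varepsilon^{4/3}$.*

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ allow a fixed power of $\Omega$ and a constant depending on $A$. The number $\varepsilon_0$ is chosen after $A$. Since $R\le|I_L|$, we have $\Omega\le ML^{1/3}$.

After a Galilean change of size at most $1$ and a translation, $x_0=0$ and $u(0)=0$. Multiplying $\mu$ by a constant, we also assume $w(0)=1$. Then

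$$|w-1|+|w'|+|w''|\lesssim\varepsilon\quad\text{for }|x|\le R+1. \tag{5.6}$$

Lemma 1, with $u_*^0=0$ and $\Omega/2$ in place of $\Omega$, provides switches $y_1,y_2$ within distance $1$ of $-R,R$. In particular $p(y_1)=p(y_2)=0$. Let $\rho=\mu\mathbf 1_{[y_1,y_2]}$. By (5.6), $\|\rho\|_1\lesssim1$.

*a) A Gaussian cutoff almost commutes with the heat flow.* Set

$$\lambda=(A\Omega^2)^{-2},\qquad\theta=(1+4\lambda)^{-1},\qquad\chi(y)=e^{-\lambda y^2},\qquad\omega(x)=e^{-\lambda\theta x^2/2}.$$

Note that $\lambda R^2=100\Omega^2$, so $\omega\le\varepsilon^{12}$ for $|x|\ge R/2$. For $\theta\le t\le1$ define

$$V(\cdot,t)=G_t*\rho',\qquad g_t(x)=\omega(x)V(tx,t).$$

The identity $G(x-y)\chi(y)=\theta^{1/2}\omega(x)^2G_\theta(\theta x-y)$ gives

$$z:=G*(\chi\rho')=\theta^{1/2}\omega\,g_\theta. \tag{5.7}$$

The function $V$ and its first two space derivatives are $O(1)$. The Fourier transform of $V(t\,\cdot,t)$ is $O(e^{-3\xi^2/4})$. Multiplication by $\omega$ convolves this transform with a Gaussian probability density of variance $\lambda\theta$, so $|\hat g_t|\lesssim e^{-\xi^2/2}$. Splitting frequencies at $10\Omega$, we get

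$$\|\partial_x^kg_t\|_2\le(10\Omega)^k\|g_t\|_2+\varepsilon^{20},\qquad k=1,2. \tag{5.8}$$

With $D=\partial_x+\lambda\theta x$, the heat equation gives

$$\partial_tg_t=\omega(x)\big(xV_x(tx,t)+V_{xx}(tx,t)\big)=t^{-1}xDg_t+t^{-2}D^2g_t.$$

Use the first expression for $|x|>R$. For $|x|\le R$, use the second one together with (5.8) and $\lambda R\le1$. This yields

$$\|\partial_tg_t\|_2\le BR\Omega\|g_t\|_2+\varepsilon^{15}$$

with $B$ absolute. Now $(1-\theta)BR\Omega\le40B/A$, and we fix $A$ so that this is at most $1/4$. By Gronwall's inequality,

$$\|g_\theta-g_1\|_2\le\tfrac12\|g_1\|_2+\varepsilon^{10}. \tag{5.9}$$

For $|x|\le R/2$, estimate (2.3) shows that $V(\cdot,1)$ and $V_x(\cdot,1)$ differ from $w'$ and $w''$ by $O(\varepsilon^{20})$. From (5.6), (5.7) and (5.9) we deduce

$$\|g_1\|_2+\|z\|_1\lesssim\varepsilon,\qquad\frac{u'}w=-2V_x(\cdot,1)+O(\varepsilon^2)\quad\text{for }|x|\le R/2. \tag{5.10}$$

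*b) A second Galilean change.* We have $\int y\chi\rho=\frac1{2\lambda}\int z=O(\varepsilon)$. By (2.3) and (5.6), $P_{10}([2,18])\ge1/2$, so $\int_2^{18}\mu\ge1$. Hence the function $\gamma\mapsto\int y\chi\rho\,e^{\gamma y/2}dy$ has derivative at least $1/B$ for $|\gamma|\le1$, and it vanishes at some $\gamma=O(\varepsilon)$.

We make this Galilean change, keep $y_1,y_2$, and normalize $w(0)=1$ again. Estimate (5.6) still holds, and so does all of a). We now have $\int\chi'\rho=0$, and the point at which we must estimate $u'$ lies in $[-1,1]$.

Since the two changes have bounded size, $pu^0\le0$ still holds on $[y_1,y_2]$. Also $|u|\le3$ and $r'=u'$ on $[-X,X]$, where $X=R+\sqrt L$.

*c) Use of the optimality condition.* The function $H(y)=\int_{-\infty}^y\chi'\rho$ is supported in $[y_1,y_2]$. It first increases and then decreases, so $H\ge0$. Set $\delta\mu=H-\chi\rho$. Then $\|\delta\mu\|_1\lesssim1$ and $(\delta\mu)'=-\chi\rho'$, while $(\delta\mu/\mu)'=Hu^0/2\mu$ on $(y_1,y_2)$. Since $p(y_i)=0$, (2.5) gives

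$$\int q\,\delta\mu=\int_{y_1}^{y_2}p'\,\frac{\delta\mu}\mu=-\int_{y_1}^{y_2}\frac{H\,p\,u^0}{2\mu}\ge0. \tag{5.11}$$

To localize $q$, fix $y\in[y_1,y_2]$ and put $\phi(x)=G(x-y)/w(x)$. The function $(\log\phi)'=(y-x+u)/2$ is nonincreasing by (2.2). It is at most $-1$ at $X$ and at least $1$ at $-X$. Furthermore $1/w(\pm X)\le2e^{2\sqrt L}$. Thus, for $|x|\ge X$,

$$\phi(x)\le e^{-L/5-(|x|-X)},\qquad|\phi'(x)|\le(|x|+ML)\,\phi(x).$$

Integrating by parts over $[-X,X]$ in (2.5), we find

$$\Big|q(y)-\int_{-X}^XG(x-y)\frac{u'(x)}{w(x)}\,dx\Big|\le e^{-L/10}\le\varepsilon^{10}.$$

Let $\psi=G*\delta\mu$, so that $\psi'=-z$ and $\psi(\pm\infty)=0$. By (5.10) and (5.7), $|\psi|\lesssim\min(\varepsilon,\omega^2)$. On $[-X,X]$ we have $|\log w|\lesssim\varepsilon(1+x^2)$, and hence $1/w\le2/\omega$. The region $|x|\ge R/2$ therefore contributes $O(\varepsilon^{10})$ to the integrals below. From (5.11) and (5.10),

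$$0\le\int_{-X}^X\psi\,\frac{u'}w+O(\varepsilon^{10})=-2\int_{\mathbb R}\psi\,V_x(\cdot,1)+O(\varepsilon^3)=-2\theta^{1/2}\int_{\mathbb R} g_\theta\,g_1+O(\varepsilon^3).$$

By (5.9), $\int g_\theta g_1\ge\frac12\|g_1\|_2^2-\varepsilon^{10}\|g_1\|_2$. Hence $\|g_1\|_2\lesssim\varepsilon^{3/2}$, and (5.8) gives the same bound in $H^2$. By Sobolev's inequality and (5.10), $|u'|\lesssim\varepsilon^{3/2}$ on $[-1,1]$. This is at most $\varepsilon^{4/3}$ if $\varepsilon_0$ is small. ∎

### 5.3 Proof of Theorem 4

Set

$$\eta_0=\frac{8B_0}{(1000B_0)^3},\qquad h_k=\frac{2^{-k}|I_L|}{1000B_0},\qquad\ell_k=\max(8B_0h_k,\sqrt L).$$

By (5.1), $\int_{I_L}u^2\le\ell_0h_0^2$. Since $B_0h_k^3\le\ell_{k+1}h_{k+1}^2$, Lemma 2 can be applied repeatedly as long as $h_k\ge1$. The total length removed is at most $0.128|I_L|+O(\sqrt L\log L)$. We obtain an interval of length at least $|I_L|/2$ on which $\int u^2\le8B_0$.

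Divide it into a large fixed number of equal parts. On one of them, $\int u^2$ is as small as we wish. By (2.2), a value $|u|=\delta\le1$ at distance at least $1$ from the ends contributes at least $\delta^3/3$ to this integral. So $u$ is uniformly small away from the ends.

By (2.3) and Cauchy's estimates, $|u''|\le B$ a bounded distance further inside, and interpolation shows that $u'$ is small as well. We thus have an interval $I_0$ of length at least $mL$ on which $|u|\le1$ and $|u'|\le\varepsilon_0$.

Now iterate Lemma 3, with $\Omega_k^2=(4/3)^k\log(1/\varepsilon_0)$. Step $k$ removes a length $10A\Omega_k^3+2\sqrt L$ from each end. The numbers $\Omega_k^3$ grow geometrically, so we can continue until $\Omega_k^3$ is comparable to a small fixed multiple of $L$, while retaining half of $I_0$. On the remaining interval $I_1$,

$$|u'|\le e^{-\Omega^2},\qquad mL^{1/3}\le\Omega\le ML^{1/3}.$$

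For $y_0$ in the middle half of $I_1$, apply Lemma 1 with the constant datum $u_*^0\equiv u(y_0)$ and with $\Omega/2$ in place of $\Omega$. It gives a switch within distance $B/\Omega$ of $y_0$. Hence

$$N\ge m|I_1|\,\Omega\ge mL^{4/3}=m\nu^{-2/3}.\qquad∎$$

*Remark 5.* No upper bound of order $\nu^{-2/3}$ holds under the hypotheses of Theorem 4 alone, since the targets of Theorem 3 may vanish on a subinterval of $K$. We have not proved that the exponent $2/3$ is exact for the profile in Remark 4. Note also that Theorems 2–4 concern global minimizers, whereas Theorem 1 covers all stationary points.

## References

- [AbMa19] Abbott, M.C., Machta, B.B.: A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.*, **176**, 214–227 (2019).
- [CaPa08] Castro, C., Palacios, F., Zuazua, E.: An alternating descent method for the optimal control of the inviscid Burgers equation in the presence of shocks. *Math. Models Methods Appl. Sci.*, **18**, 369–416 (2008).
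- [CaPa10] Castro, C., Palacios, F., Zuazua, E.: Optimal control and vanishing viscosity for the Burgers equation, in *Integral Methods in Science and Engineering, Vol. 2*, Birkhäuser, Boston (2010), Chapter 7.
- [Ch25] Christof, C.: A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768 (2025).
- [CoPe20] Colombo, R.M., Perrollaz, V.: Initial data identification in conservation laws and Hamilton–Jacobi equations. *J. Math. Pures Appl.*, **138**, 1–27 (2020).
- [DyYa20] Dytso, A., Yagli, S., Poor, H.V., Shamai, S.: The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inform. Theory*, **66**, 2006–2022 (2020).
- [Es45] Esseen, C.-G.: Fourier analysis of distribution functions. *Acta Math.*, **77**, 1–125 (1945).
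- [FiBa26] Firdaus, I.M.T.H., Barletta, L., Dytso, A.: An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667 (2026).
- [Ho50] Hopf, E.: The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.*, **3**, 201–230 (1950).
- [Ho83] Hörmander, L.: *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin (1983).
- [LiZu22] Liard, T., Zuazua, E.: Initial data identification for the one-dimensional Burgers equation. *IEEE Trans. Automat. Control*, **67**, 3098–3104 (2022).
- [PoWu20] Polyanskiy, Y., Wu, Y.: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244 (2020).
- [Ra95] Ransford, T.: *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge (1995).
- [Su26a] Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. Preprint, arXiv:2612.08808 (2026).
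- [Su26b] Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow. Preprint, arXiv:2612.10235 (2026).
- [TrWa17] Tröltzsch, F., Wachsmuth, D.: On the switching behavior of sparse optimal controls for the one-dimensional heat equation. arXiv:1705.03191 (2017).
- [WaBa25] Wang, H., Barletta, L., Dytso, A.: An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel. arXiv:2512.22691 (2025).
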